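# Conditionally Tight Time Bounds for One-sided and Two-sided Disagreement with 2-level Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simon showed that "Minimum One-sided Disagreement" for 2-level decision trees with two labels can be implemented in time $O(n^2m\log m)$, for $n$ attributes, $m$ examples and any number $k$ of intervals. We study how far this result can be improved. Under the Orthogonal Vectors (OV) Conjecture, no polynomial factor can be saved, not even on samples produced by random one-sided noise. The restriction to one-sided disagreement, however, can be dropped. We obtain the same time bound, unconditionally, for "Minimum Disagreement" with two labels and continuous attributes, which removes a factor $k^2$ from the bound of Auer, Holte and Maass. With three labels the two problems separate, again under the OV Conjecture. The one-sided problem (with one unreliable label) takes time $O(n^2m\log^2 m)$, whereas the two-sided problem requires essentially $n^2mk$ steps. For unweighted samples and unrestricted $k$, we give a matching upper bound.

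## 1 Introduction

One-sided classification noise may turn the label 0 into 1, but never 1 into 0. The natural strategy in this model is "Minimum One-sided Disagreement", which respects all 0-labels and, subject to this, as many 1-labels as possible. It was analyzed by (Simon 2012), who proved that it PAC-learns from an almost optimal number of examples and gave fast implementations for several classes. His time bound is $O(m\log m)$ for unions of $k$ intervals and for a class $\mathcal T_{2,k}$ of 2-level trees over two attributes. It is $O(n^2m\log m)$ for the class TREE$(2,n,2,k)$ over $n$ attributes.

For the two-sided strategy "Minimum Disagreement", the algorithm of (Auer, Holte, and Maass 1995) handles any constant number $p$ of labels in time $O(k^2n^2m\log m)$. For $p=2$, one can avoid the dependence on $k$, at the price of time $O(n^2m^2)$, by running the linear-time algorithm of (Bengtsson and Chen 2007) or (Gawrychowski and Nicholson 2015) for every root split. We know of no earlier bound that is near-linear in $m$ for all $k$, and of no lower bound matching $n^2m$. Trees of depth two remain of interest because they are the base case of current solvers for optimal decision trees (Mazumder, Meng, and Wang 2022; Brita, van der Linden, and Demirović 2025).

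Simon's bound thus raises three questions: whether it can be lowered, whether it needs one-sidedness, and whether it extends to more labels. We answer them as follows.

- **The bound is optimal under the OV Conjecture.** No polynomial factor can be saved, for any $k\ge2$ and any polynomial relation between $n$ and $m$. This holds even for deciding whether some tree beats the constant hypothesis 0, and it holds on samples drawn from the noise model (Section 3).
- **With two labels, one-sidedness is not needed.** "Minimum Disagreement" can be implemented in time $O(m\log m)$ for $\mathcal T_{2,k}$, and in time $O(n^2m\log m)$ for TREE$(2,n,2,k)$ with continuous attributes (Section 4).
- **With three or more labels, it is needed.** If only one label is unreliable, time $O(n^2m\log^2m)$ suffices. Under the OV Conjecture, the two-sided problem cannot be solved polynomially faster than $n^2mk$. For unweighted samples we solve it in time $O(n^2m^2\log^2m)$, which matches this lower bound when $k$ is unrestricted (Section 5).

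## 2 Definitions and Known Facts

### Prerequisites from Learning Theory

Let $[m]=\{1,\dots,m\}$. A *sample* consists of $m$ points in $\mathbb R^n$, each with a positive weight and a label from $\{0,\dots,p-1\}$, where $p$ is a constant. It is *unweighted* if all weights are 1. Attribute values may repeat. Categorical attributes and missing values are not considered.

"Minimum Disagreement" returns a hypothesis that minimizes the total weight of the misclassified points. "Minimum One-sided Disagreement" does so among the hypotheses that are correct on all points with a label other than 1, or reports that there is none. For $p=2$ this is Simon's definition. For $p>2$ it treats 1 as a default label that may have replaced any true label.

In the model of *one-sided noise with rate $\eta$*, points are drawn independently from a distribution $P$ and labeled by a binary target $f$. Each label 0 is then changed to 1, independently, with probability $\eta$.

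A tree in TREE$(2,n,p,k)$, $k\ge2$, compares one attribute with a threshold at its root. Each of the two children selects an attribute, partitions the real line into at most $k$ intervals, and assigns a label to each interval. Our proofs also work if both children must select the same attribute. In $\mathcal T_{2,k}$, the root compares a fixed attribute $y$ with a threshold, and each child tests whether a fixed attribute $x$ lies in a union of at most $k$ intervals.

### Prerequisites from Complexity Theory

Our upper bounds count arithmetic operations and comparisons at unit cost. Our reductions run on a word RAM.

An instance of OV consists of two lists $U,V$ of $N$ vectors from $\{0,1\}^L$. The question is whether $\langle u,v\rangle=0$ for some $u\in U$ and $v\in V$. We use the moderate-dimension form of the conjecture (Gao et al. 2019).

**OV Conjecture.** *There are no constants $\delta,c>0$ such that a bounded-error randomized algorithm solves OV in time $O(N^{2-\delta}L^c)$.*

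Several other hypotheses of fine-grained complexity were refuted in 2026, including those on 3SUM and APSP (Alman and Vassilevska Williams 2026). A refutation of the Exponential Time Hypothesis, and hence of its strong form, has also been announced (OpenAI 2026). We use none of these hypotheses. To our knowledge the OV Conjecture is open. We state our conditional bounds as reductions, which are valid in any case.

For every fixed $\rho>0$, a reduction may assume that $L\le N^\rho$, since otherwise exhaustive search is polynomial in $L$.

We also need two classical facts.

**Theorem 2.1 (Ben-Or 1983)** *An algebraic computation tree that decides membership in a subset of $\mathbb R^q$ with $C$ connected components has depth $\Omega(\log C)-O(q)$.*

**Lemma 2.2 (after Behrend 1946)** *Fix an integer $D\ge3$. Given $K$ and $L$, one can compute an integer $Q=O(L^{D+1}K^{D/(D-2)})$ and distinct integers $a_1,\dots,a_K\in[0,Q/L)$, in time $O(Q)$, such that $a_{i_1}+\dots+a_{i_L}=La_i$ implies $i_1=\dots=i_L=i$.*

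**Proof:** Let $q=\lceil(DK)^{1/(D-2)}\rceil$ and $Q=L(Lq)^D$. The vectors in $\{0,\dots,q-1\}^D$ have at most $Dq^2$ different Euclidean norms, so $K$ of them lie on one sphere. Read these as numbers in base $Lq$. A sum of $L$ of them produces no carries. An average of points on a sphere lies on that sphere only if the points coincide. •

## 3 Lower Bounds for One-sided Disagreement

For $n=m^\alpha$, Simon's time bound reads $O(m^{1+2\alpha}\log m)$.

**Theorem 3.1** *Let $\alpha,\gamma>0$ and $p\ge2$ be constants, and let $k\ge2$ be arbitrary. Suppose that "Minimum One-sided Disagreement" or "Minimum Disagreement" for TREE$(2,n,p,k)$ can be implemented in time $O(m^{1+2\alpha-\gamma})$ on unweighted samples with $n\le m^\alpha$. Then the OV Conjecture is false. This holds even if the algorithm only decides whether the optimum is better than the constant hypothesis 0.*

**Proof:** We may assume that $\gamma\le\alpha$. Append $(1,0)$ to every $u\in U$ and $(0,1)$ to every $v\in V$, and let $L'=L+2$. Inner products between the two lists are unchanged. Two vectors from the same list, equal or not, are now never orthogonal.

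We begin with the standard splitting of OV into small instances. Let $\nu=\lceil N^{2\alpha/(1+2\alpha)}\rceil$. Divide each list into $\lceil N/\nu\rceil$ groups of size $\nu$, repeating vectors if necessary. Put
$$M=\max\{\lceil N/\nu\rceil^2,\lceil(2\nu)^{1/\alpha}\rceil\}=O(N^{2/(1+2\alpha)}).$$
Assign to each $a\in[M]$ a group $u_{a,1},\dots,u_{a,\nu}$ from $U$ and a group $v_{a,1},\dots,v_{a,\nu}$ from $V$, so that every pair of groups occurs.

The attributes are $y_1,\dots,y_\nu,x_1,\dots,x_\nu$. For each $a$, the sample contains a *block* of $L'+1$ points, in which $l$ ranges over $[L']$:

| point | label | $y_i$ | $x_j$ |
|---|---|---|---|
| $\xi_a$ | 1 | $2a$ | $-2a$ |
| $\xi_{a,l}$ | 0 | $2a-1+v_{a,i}[l]$ | $-2a-1+u_{a,j}[l]$ |

The constant hypothesis 0 makes $M$ errors.

Suppose that $\langle u_{a,j},v_{a,i}\rangle=0$, and consider the quadrant $\{y_i\ge2a,\ x_j\ge-2a\}$, whose indicator belongs to our class. The first condition excludes all earlier blocks, and the second excludes all later ones. Within block $a$, the quadrant contains $\xi_a$ but no $\xi_{a,l}$. It therefore respects all 0-labels and makes $M-1$ errors.

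Now suppose that there is no orthogonal pair. Fix a tree $h$ and a block $a$. On input $\xi_a$, the tree inspects at most two attributes. The vectors attached to these attributes in block $a$ have a common 1, say in coordinate $l$. Then $\xi_{a,l}$ agrees with $\xi_a$ on both attributes, so $h(\xi_{a,l})=h(\xi_a)$. Hence every tree errs in every block.

We have $m=(L'+1)M$ and $n=2\nu\le m^\alpha$. The sample is built in time $O(m^{1+\alpha})$. Thus OV is solved in time $N^{2-2\gamma/(1+2\alpha)}L^{O(1)}$. •

A learner only has to minimize disagreement on samples that come from the noise model. This restriction does not help.

**Corollary 3.2** *Fix $0<\eta<1$ and let $p=2$. The conclusion of Theorem 3.1 holds already if, for every distribution and every target in the class, the algorithm carries out "Minimum One-sided Disagreement" with probability at least $2/3$ on a sample drawn with one-sided noise of rate $\eta$.*

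**Proof:** Assume that $L\le N$, and let $R=\lceil\ln^2N\rceil$. Use the above construction with $RM$ blocks, so that every pair of groups occurs in at least $R$ blocks. Put $m=RM(1+L'R)$. Give mass $1/m$ to each $\xi_a$ and mass $R/m$ to each $\xi_{a,l}$, and let the target be the constant 0. Draw $m$ noisy examples, and answer "yes" if the returned tree assigns 1 to some sample point.

Except with probability $RML'e^{-(1-\eta)R}=o(1)$, every $\xi_{a,l}$ occurs with label 0. If this happens and there is no orthogonal pair, then a tree that respects the 0-labels vanishes on the whole sample.

If there is an orthogonal pair, fix $R$ blocks containing it. Let $X$ count those among them for which $\xi_a$ is drawn exactly once, and with label 1. Then
$$\mathbb E[X]=R\eta(1-1/m)^{m-1}\to\infty,$$
$$\mathbb E[X(X-1)]=R(R-1)\eta^2(1-1/m)(1-2/m)^{m-2}=(1+o(1))\,\mathbb E[X]^2 .$$
By Chebyshev's inequality, $X>0$ with probability $1-o(1)$. In this case a quadrant respects all 0-labels and beats the constant 0. Our answer is therefore correct with probability at least $2/3-o(1)$, which repetition amplifies. •

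The exact optimum encodes a problem that is at least as hard as OV.

**Corollary 3.3** *An implementation of "Minimum One-sided Disagreement" that returns an optimal tree within the time bound of Theorem 3.1 yields an algorithm that computes $\max_{u\in U,v\in V}\langle u,v\rangle$ in time $O(N^{2-\delta}L^c)$, for some $\delta,c>0$.*

**Proof:** Use the original vectors, omit $\xi_a$, and give label 1 to the points $\xi_{a,l}$. As in the table, a point of block $a$ is described by one bit per attribute. Add $O(\log N)$ points with label 0 to each block. The bits of such a point vanish on one of the two families of attributes. On the other family they are constant, or equal to a fixed binary digit of the attribute's index, or to its complement. These points realize all possible bit patterns on every pair of attributes, except the pattern $(1,1)$ on the pairs $(y_i,x_j)$.

Suppose that a tree respects all 0-labels and assigns 1 to $\xi_{a,l}$. Its path must then inspect a pair $y_i,x_j$ with $v_{a,i}[l]=u_{a,j}[l]=1$. The 0-labeled point of block $a$ with root bit 0 and child bit 1 must reach the other child. So the root threshold separates the two values of block $a$, and this determines $a$, $i$ and $j$. The tree therefore classifies at most $\langle u_{a,j},v_{a,i}\rangle$ of the 1-labeled points correctly. The corresponding quadrant attains this number. •

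For a fixed number of attributes, a routine argument gives an unconditional bound.

**Proposition 3.4** *Let $m=3q+1$ and $1\le k\le q$. An algebraic computation tree that computes the minimum one-sided or two-sided weighted disagreement, for unions of $k$ intervals or for $\mathcal T_{2,k}$, has depth $\Omega(m\log m)$.*

**Proof:** Place 1-labeled points of weight 1 at $0,1,\dots,2q$, and 0-labeled points of weight $2q+2$ at the inputs $t_1,\dots,t_q$. For $\mathcal T_{2,k}$, give all points the same $y$-value. An optimal hypothesis avoids every $t_j$.

At least $q+1$ of the 1-labeled points differ from all $t_j$. Hence the optimum covers at most $k$ points if and only if each of the $2q$ intervals $[i,i+1]$ contains some $t_j$. This happens exactly when $(t_1,\dots,t_q)$ is one of the $q!$ permutations of $(1,3,\dots,2q-1)$. Apply Theorem 2.1. •

## 4 An Equally Fast Algorithm for Two-sided Disagreement

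Let $w=(w_1,\dots,w_r)$ be a real sequence. A *selection* is a vector $z\in\{0,1\}^r$, extended by $z_0=z_{r+1}=0$. Its *value* is $\sum_iw_iz_i$. Its *cuts* are the indices $i\in\{0,\dots,r\}$ with $z_i\ne z_{i+1}$; their number is even. Let $F(w,k)$ be the largest value of a selection with at most $2k$ cuts.

For a sample on the line, let $w_i$ be the weight of the 1-labels minus the weight of the 0-labels at the $i$-th position. The minimum disagreement of a union of $k$ intervals is then the total weight of the 1-labels minus $F(w,k)$. As the root threshold moves, the entries of $w$ change one at a time, and we need $F$ after each change.

A *template* is a sequence in which some entries are distinct variables and the others are real constants. The next lemma shrinks a template to a size proportional to its number of variables, whatever $k$ is. Without variables it recovers the linear time bound of (Bengtsson and Chen 2007), who also combine merging with linear-time selection. What is new is that one reduction works for all values of the variables.

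**Lemma 4.1** *Given $k\ge0$ and a template $w$ of length $r$ with $B$ variables, one can compute in $O(r)$ steps a template $w'$ of length at most $600(B+1)$ with the same variables, an integer $k'\ge0$ and a number $\Delta$ such that*
$$F(w,k)=F(w',k')+\Delta$$
*for all values of the variables.*

**Proof:** Call a constant *positive* if it exceeds 0, and *negative* otherwise. Under a selection $z$, a constant $w_i$ is *right* if it is positive and $z_i=1$, or negative and $z_i=0$. Otherwise it is *wrong*. Flipping the bit of a wrong constant gains $|w_i|$, and flipping that of a right one loses $|w_i|$. A flip changes the number of cuts by $+2$, $0$ or $-2$ according to whether the entry is adjacent to zero, one or two cuts. In the last case the entry is called *isolated*.

The algorithm works in rounds. A round first replaces adjacent constants of the same sign by their sum. This preserves $F$: if a cut separates two such constants, one of them is wrong and can be flipped without adding cuts. Afterwards, adjacent constants have opposite signs.

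Let $r$ now denote the current length. If $r\le600(B+1)$, we stop. Otherwise $s=\lfloor r/100\rfloor\ge6(B+1)$, and there are two cases.

*Case 1: $2k\le r-10s$.* Let $S$ be the set of positions of the $s$ constants of smallest absolute value, with ties broken arbitrarily. A *window* is a triple $(a,b,c)$ of consecutive positions of constants, in increasing or decreasing order, with $b\in S$ and $|w_c|\ge|w_b|$.

For all but at most $3B+3$ members $i$ of $S$, the positions $i-1,\dots,i+2$ exist and hold constants. If $|w_{i+1}|\ge|w_i|$, then $(i-1,i,i+1)$ is a window. If not, then $i+1\in S$ and $(i+2,i+1,i)$ is a window. Taking every fourth such $i$, we choose between $s/8$ and $s$ disjoint windows.

**Claim 1:** For all values of the variables, some optimal selection has $z_a=z_b$ in every chosen window.

Accordingly, we replace $w_a$ and $w_b$ by their sum in every chosen window. This preserves $F$.

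*Case 2: $2k>r-10s$.* Now let $S$ be the set of positions of the $20s$ constants of smallest absolute value. The sequence contains at least $33s$ disjoint triples of consecutive positions, and at most $21s$ of them meet $S$ or a variable. Choose $s$ of the others.

**Claim 2:** For all values of the variables, some optimal selection is right on every constant outside $S$.

We delete the first two entries of each chosen triple, add the positive one of the two to $\Delta$, and replace $k$ by $k-s\ge0$. To see that this is correct, note that the selection from Claim 2 reads $010$ or $101$ on each triple, so each deletion removes exactly two of its cuts. Conversely, inserting $01$ or $10$ into any selection adds at most two cuts.

In both cases the round takes $O(r)$ steps, using linear-time selection, and removes at least $s/8\ge r/1600$ entries. The total time is therefore linear. It remains to verify the claims.

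For Claim 1, let $R$ be the set of positions of constants that lie neither in $S$ nor in a chosen window. At most $B+3s\le4s$ positions lie outside $R$. A selection that is right on all of $R$ has at least $r-1-8s>2k$ cuts. Thus every admissible selection is wrong somewhere in $R$.

Take an optimal selection with the fewest chosen windows in which $z_a\neq z_b$, and suppose that there is such a window.

- If $w_b$ is wrong, flip $z_b$.
- If $w_b$ is right and $z_c=z_b$, then $w_c$ is wrong. Flip $z_b$ and then $z_c$. Each flip is adjacent to a cut, and the value changes by $|w_c|-|w_b|\ge0$.
- If $w_b$ is right and $z_c\ne z_b$, then $b$ is isolated. Flip $z_b$, which saves two cuts. Then flip a wrong entry in $R$, which adds at most two cuts and gains at least $|w_b|$.

Each time we obtain an optimal selection with $z_a=z_b$, and the other windows are untouched. This contradicts our choice.

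For Claim 2, take an optimal selection with the fewest wrong constants outside $S$. If there is one, flip it. If the result has more than $2k$ cuts, it has exactly $2k+2$. Then fewer than $10s$ of the indices $0,\dots,r$ are not cuts, so fewer than $20s$ entries are not isolated. Hence some member of $S$ is isolated. Flipping it saves two cuts and loses no more than the first flip gained. Either way we obtain an optimal selection with fewer wrong constants outside $S$, a contradiction. •

We apply the lemma by divide and conquer over time, a scheme used for minimum spanning trees by (Eppstein 1994).

**Lemma 4.2** *Let $w^0$ have length $O(m)$, and let $w^t$ arise from $w^{t-1}$ by changing one entry, for $t\in[m]$. If all changes are given in advance, then $F(w^0,k),\dots,F(w^m,k)$ can be computed in $O(m\log m)$ steps.*

**Proof:** The value $F(w^0,k)$ comes from Lemma 4.1 with $B=0$. For a time interval $I\subseteq[m]$, a recursive procedure receives a template $w_I$ of length $O(|I|)$ and numbers $k_I,\Delta_I$. The variables of $w_I$ are the entries changed during $I$. The invariant is that, for $t\in I$,
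$$F(w^t,k)=F(w_I,k_I)+\Delta_I$$
when the variables take their values from $w^t$. For $I=[m]$, we start from $w^0$ and turn the entries that ever change into variables.

If $|I|=1$, we perform the change and evaluate the template in constant time. Otherwise we treat the two halves $J$ of $I$ in chronological order. A variable that is not changed during $J$ is constant throughout $J$, and its value can be read from an array holding the current sequence. We substitute these values into a copy of $w_I$, apply Lemma 4.1, and recurse on $J$. Apart from its recursive calls, each call takes $O(|I|)$ steps. •

**Theorem 4.3** *"Minimum Disagreement" for $\mathcal T_{2,k}$ can be implemented on weighted samples in time $O(m\log m)$, with a constant independent of $k$.*

**Proof:** Sort the distinct $x$-values and start with the all-zero sequence. Insert the points in increasing order of $y$. Lemma 4.2 yields the minimum disagreement of the lower child for every root threshold. The reverse order yields that of the upper child. Choose a threshold that minimizes the sum. For each child, an optimal union of intervals is found by running Lemma 4.1 with $B=0$ and undoing its steps. •

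**Corollary 4.4** *"Minimum Disagreement" for TREE$(2,n,2,k)$ can be implemented on weighted samples in time $O(n^2m\log m)$, with a constant independent of $k$.*

**Proof:** Consider a child whose first and last intervals have labels $b$ and $b'$. Enforce these labels by adding an entry of very large absolute value and suitable sign at each end of the sequence. Partitions into at most $k$ intervals then correspond to selections with at most $2\lfloor(k-1+b+b')/2\rfloor$ cuts. Run the two sweeps of Theorem 4.3 for all four choices of $(b,b')$ and all pairs of a root attribute and a child attribute. For each root test, keep the best result for each child. •

Theorem 4.3 is optimal in the sense of Proposition 3.4, and Corollary 4.4 is conditionally optimal in the sense of Theorem 3.1.

## 5 Three or More Labels

In this section, a *cut* is a boundary between two intervals of a child's partition, so a child has at most $k-1$ cuts. The one-sided problem stays easy, by an extension of Simon's idea of maintaining the heaviest gaps.

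**Theorem 5.1** *"Minimum One-sided Disagreement" for TREE$(2,n,p,k)$ can be implemented on weighted samples in time $O(n^2m\log^2m)$.*

**Proof:** We may assume that $k\le2m+1$. It suffices to maintain the optimum of one child in time $O(\log^2m)$ per inserted point. Call a position *reliable* if it carries a label other than 1. If a position carries two different such labels, the child is infeasible. If no position is reliable, the constant 1 is optimal.

Otherwise, let $c$ be the number of pairs of consecutive reliable positions with different labels. The child is feasible if and only if $c\le k-1$. The reliable positions divide the line into open gaps. Using label 1 in a gap costs two additional cuts if the gap lies between equal labels, and one otherwise. At this price the whole gap can be labeled 1.

Let $\sigma_i(j)$ be the total weight in the $j$ heaviest gaps of cost $i$, or in all of them if there are fewer. We must maximize $\sigma_2(j)+\sigma_1(k-1-c-2j)$ over $0\le j\le(k-1-c)/2$. This function of $j$ is concave, so binary search needs $O(\log m)$ evaluations. An insertion changes only $O(1)$ gaps. With balanced search trees that store subtree counts and sums, each update and each evaluation takes $O(\log m)$ steps. •

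In the two-sided problem, three labels allow a child to simulate a small nondeterministic machine. A *program* is a sequence of instructions $\mathrm{move}(c,c')$, $\mathrm{ban}(c)$ and $\mathrm{skip}$, where $c\ne c'$ are *states* in $\{0,1,2\}$. A *run* passes through the instructions in order, as follows:

- At $\mathrm{move}(c,c')$, a run in state $c$ may change to $c'$. No other changes are allowed.
- At $\mathrm{ban}(c)$, the run must not be in state $c$.

The *cost* of a run is its number of changes. A program may have $L$ marked places, called *gates*. For $v\in\{0,1\}^L$, a *$v$-run* is a run that is not in state 2 at any gate $l$ with $v[l]=1$.

The next lemma forces many choices to be consistent by means of a single sum. Sets of Behrend's type are used for the same purpose in the lower bound for Subset Sum by (Abboud et al. 2019).

**Lemma 5.2** *Let $u_1,\dots,u_K\in\{0,1\}^L$, and let $Q$ be as in Lemma 2.2. In time $O(L^2Q)$ one can construct a program with $L$ gates and a number $\kappa=O(LQ)$ with the following properties.*

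1. *All runs start in state 0.*
2. *A $v$-run of cost exactly $\kappa$ exists if and only if $v$ is orthogonal to some $u_i$.*
3. *For given $K$ and $L$, the vectors $u_i$ only affect whether certain instructions are $\mathrm{move}(0,2)$ or $\mathrm{skip}$.*

**Proof:** Let $T=(L+1)Q$. For $E\subseteq\{0,\dots,T\}$, the *counter for $E$* has stages $e=0,\dots,T$. Stage $e$ begins with $\mathrm{move}(0,2)$ if $e\in E$, and with $\mathrm{skip}$ otherwise. It continues with
$$\mathrm{move}(0,1),\ \mathrm{ban}(0),\ \mathrm{move}(1,0),\ \mathrm{ban}(1).$$
After the last stage come $\mathrm{ban}(0),\ \mathrm{move}(2,0),\ \mathrm{ban}(2)$.

A run that enters in state 0 makes two changes per stage until it moves to state 2, which it must do in some stage $e\in E$. It stays there until the end of the counter and leaves in state 0. Thus it chooses an arbitrary $e\in E$ and pays $2e+2$.

With $a_1,\dots,a_K$ from Lemma 2.2, define
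$$E_0=\{sQ-La_i: s\in[L+1],\ i\in[K]\},$$
$$E_l=\{a_i:i\in[K]\}\cup\{Q+a_i:u_i[l]=0\}\qquad(l\in[L]).$$
The program consists of $\mathrm{ban}(1),\mathrm{ban}(2)$ followed by the counters for $E_0,\dots,E_L$. Gate $l$ is placed just before stage $Q$ of the counter for $E_l$. Put $\kappa=2T+2(L+1)$.

A $v$-run of cost $\kappa$ is then a choice of numbers $e_l\in E_l$, $0\le l\le L$, with sum $T$, such that $e_l\ge Q$ whenever $v[l]=1$.

If $v$ is orthogonal to $u_i$, choose $e_l=a_i+v[l]Q$ for $l\in[L]$, and $e_0=(L+1-\sum_lv[l])Q-La_i$.

Conversely, given such a choice, write $e_0=sQ-La_i$ and $e_l\in\{a_{i_l},Q+a_{i_l}\}$. Then $\sum_la_{i_l}\equiv La_i\pmod Q$. Both sides lie in $[0,Q)$, so they are equal, and $i_l=i$ for all $l$. If $v[l]=1$, then $e_l=Q+a_i$, and hence $u_i[l]=0$. •

For $n=m^\alpha$ and $k=m^\beta$, we have $n^2mk=m^{1+2\alpha+\beta}$.

**Theorem 5.3** *Let $\alpha\ge0$, $0<\beta\le1$, $\gamma>0$ and $p\ge3$ be constants. Suppose that "Minimum Disagreement" for TREE$(2,n,p,k)$ can be implemented in time $O(m^{1+2\alpha+\beta-\gamma})$ on unweighted samples, whenever $n\le2m^\alpha$ and $k\le m^\beta$. Then the OV Conjecture is false.*

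**Proof:** Our samples use only the labels $0,1,2$, so we may assume that trees do as well. We first encode programs, then build a sample, and finally choose the parameters.

*Encoding a program.* We lay the instructions out on the line from left to right.

- An instruction $\mathrm{ban}(c)$ occupies one position, with one point of each of the two labels other than $c$.
- A move or skip occupies two consecutive positions. For $\mathrm{move}(c,c')$, let $\varphi(c)=1$, $\varphi(c')=-1$, and let $\varphi$ vanish on the third label. For a skip, let $\varphi\equiv0$. For each label $b$, put $1+\varphi(b)$ points with label $b$ on the first position and $1-\varphi(b)$ on the second.

Every move or skip thus consists of two points of each label. Only their placement differs.

A labeling that gives the labels $b,b'$ to the two positions of a move or skip classifies $2+\varphi(b)-\varphi(b')$ of these points correctly. This is 2 if $b=b'$. Otherwise it is at most 4, with equality exactly when the instruction is $\mathrm{move}(b,b')$. At $\mathrm{ban}(c)$, one point is classified correctly unless label $c$ is used. Let $A$ be the number of bans plus twice the number of moves and skips. Summing over the instructions gives the following.

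**Claim 3:** A labeling with at most $\kappa$ cuts classifies at most $A+2\kappa$ of these points correctly. Equality holds if and only if it describes a run of cost exactly $\kappa$.

*Building the sample.* Suppose that we are given vectors $u_{j,1},\dots,u_{j,K}$ for $j\in[\nu]$ and vectors $v_{i,1},\dots,v_{i,M}$ for $i\in[\nu]$. Let $\Pi_j$ be the program of Lemma 5.2 for $u_{j,1},\dots,u_{j,K}$. All these programs share one layout on the positive integers, in which each gate gets a position of its own. We use the attributes $x_1,\dots,x_\nu,y_1,\dots,y_\nu$, put $k=\kappa+3$, and create four kinds of points.

1. *Program points.* Their $x_j$-values encode $\Pi_j$. By property 3 of Lemma 5.2, one set of labeled points serves for all $j$. All their $y$-values are 1.
2. *Gate points.* For each $t\in[M]$ and $l\in[L]$, there are three points with labels $0,1,2$, all of whose $x$-values equal the position of gate $l$. The first two have $y_i=t$. The third has $y_i=t+v_{i,t}[l]$.
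3. *Ballast.* For every point of the first two kinds, there is a point with label 0, the same $x$-values, and all $y$-values equal to $M+1$.
4. *Anchors.* There are six anchors. For each, all $x$-values coincide and all $y$-values coincide. At $x=-3,-2,-1$, their labels are $0,1,0$ in the row $y=1$ and $1,0,1$ in the row $y=M+1$. Each anchor is repeated $W$ times, where $W-1$ is the number of points of the first three kinds.

Some tree classifies all anchors correctly, so every optimal tree does. No child can be correct on two adjacent columns in both rows. Hence the root tests an attribute $y_i$ and separates the rows. It splits the sample into $\{y_i\le t\}$ and $\{y_i>t\}$ for some $t\in[M]$. Since neither row is constant, both children use $x$-attributes.

Consider the child $\{y_i>t\}$. Because of the ballast, 0 is a most frequent label at every positive position, whichever $x$-attribute is used. It is therefore optimal to label all these positions 0. Together with the anchors, this takes only three cuts.

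Now consider the child $\{y_i\le t\}$, and let it use $x_j$. It spends at least two cuts on the anchors, which leaves at most $\kappa$. It receives all program points. At gate $l$ it receives $t$ points with label 0, $t$ points with label 1, and $t-v_{i,t}[l]$ points with label 2. By Claim 3, it classifies at most $A+2\kappa+tL$ of its non-anchor points correctly, and equality requires a $v_{i,t}$-run of $\Pi_j$ of cost $\kappa$. Conversely, such a run starts in state 0, so it can be joined to the anchors without a further cut.

On the same points, the constant 0 is correct $A-Z+tL$ times, where $Z$ is the number of instructions $\mathrm{ban}(0)$. Let $N_0$ be the number of 0-labeled non-anchor points in the whole sample. It follows that an optimal tree classifies at most
$$6W+N_0+Z+2\kappa$$
points correctly. This number does not depend on $i$, $j$ or $t$. By Lemma 5.2, it is attained if and only if some $v_{i,t}$ is orthogonal to one of the given $u$-vectors.

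*Choosing the parameters.* We may assume that $\gamma<\beta$. Given an OV instance with $N$ sufficiently large, put
$$M=2\lceil N^{1/(1+\alpha)}\rceil,\qquad\nu=\lfloor M^\alpha\rfloor,\qquad K=\lfloor M^{\beta-\gamma/2}\rfloor .$$
Choose the constant $D$ so large, and the constant $\rho$ in the assumption $L\le N^\rho$ so small, that $L^2Q=o(M^\beta)$. Then $M\le m=O(LM)$, $n=2\nu\le2m^\alpha$ and $k\le m^\beta$.

Since $\nu M\ge N$, one sample accommodates all of $V$ and $\nu K$ vectors of $U$, with repetitions if necessary. Thus $O(M/K)$ samples suffice, each built in time $O(nm)$. The total time is
$$O\big((M/K)\,(LM)^{1+2\alpha+\beta-\gamma}\big)=N^{2-\gamma/(2+2\alpha)}L^{O(1)} .\qquad\bullet$$

The case $\alpha=0$, $\beta=1$ gives a quadratic lower bound with only two attributes. Our last result shows that, for unweighted samples, the exponent in Theorem 5.3 is exact at $\beta=1$ for every $\alpha$.

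**Theorem 5.4** *For constant $p$ and arbitrary $k$, "Minimum Disagreement" for TREE$(2,n,p,k)$ can be implemented on unweighted samples in time $O(n^2m^2\log^2m)$.*

**Proof:** There are $O(n^2m)$ choices of a root test and a child attribute. So it suffices to optimize one child in time $O(m\log^2m)$.

For a labeling $z$ of the occupied positions, let $a(z)$ be the number of correctly classified points and $c(z)$ the number of cuts. We seek a maximizer $z^*$ of $a$ subject to $c\le\kappa:=k-1$. For any $\lambda\ge0$, a maximizer of the *score* $a-\lambda c$ is found in linear time by dynamic programming. If the one for $\lambda=0$ has at most $\kappa$ cuts, we are done. The one for $\lambda=m+1$ has no cuts. Hence $O(\log m)$ bisection steps produce $\lambda'<\lambda\le\lambda'+1/m$, with respective maximizers $z'$ and $z$ such that $c(z)\le\kappa<c(z')$.

Define the *deficit* of a labeling as the maximum score at $\lambda$ minus its own score at $\lambda$. Then $z$ has deficit 0, and $z'$ has deficit at most 1.

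Exchange the first $i$ labels of $z$ and $z'$. The two resulting labelings have the same total $a$ as before and at most two more cuts in total. So each has deficit at most $2\lambda+1$. As $i$ grows, one of them changes from $z$ to $z'$, and its number of cuts changes by at most two per step. At some point it has $\kappa-1$ or $\kappa$ cuts. Comparison with this labeling shows that $z^*$ has deficit at most $3\lambda+1$.

Consequently, on any block of consecutive positions, $z^*$ has deficit at most $5\lambda+1$ with respect to the maximum score of that block. Indeed, substituting the best labeling of the block adds at most two cuts at its ends.

Build a balanced binary tree of blocks. For each block and each pair of end labels, we store a set of attainable pairs $(c,a)$. At an inner node we form all sums of the children's pairs, add a cut if the labels in the middle differ, and discard the pairs with deficit above $5\lambda+1$. The pairs belonging to $z^*$ are never discarded.

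Consider a node with $\mu$ points. Maximum scores are nonnegative, so the pairs of its children satisfy $\lambda c\le\mu+5\lambda+1$, and also $c\le\mu$. Thus $c=O(1+\mu/(\lambda+1))$. For a sum of two such pairs, the first coordinate confines the second to a known range of $O(\min\{\lambda+1,\mu\})$ integers. It is therefore enough to compute the second coordinate modulo a number of that order. All sums are then obtained from a constant number of two-dimensional convolutions of size $O(\mu)$, in time $O(\mu\log\mu)$ by the fast Fourier transform.

The total time is $O(m\log^2m)$. An optimal labeling is recovered by tracing back the best pair with $c\le\kappa$ from the root. •

## 6 Closing Remarks

**One-sided versus two-sided disagreement:** Simon observed that the one-sided problem reduces to the two-sided one, and his implementations were the faster ones. For 2-level trees with two labels, Corollary 4.4 closes this gap. For three labels, Theorems 5.1 and 5.3 give a polynomial gap under the OV Conjecture.

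**Other classes:** The proof of Theorem 3.1 uses only two properties of the class. It contains the constant 0 and the quadrants, and each prediction is determined by the values of two attributes. The theorem therefore also covers $\mathcal T_{2,k}$, axis-parallel rectangles and unions of two disjoint rectangles, once their two attributes have to be chosen from $n$ candidates.

**What remains open:** Our lower bounds concern the two minimization strategies. They do not exclude a faster PAC-learner that follows some other strategy. For $p\ge3$ and $k$ much smaller than $m$, the dependence on $k$ lies between the conditional lower bound $k$ and the upper bound $k^2$, and we have not determined it.
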